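# Nested Minwise Hashing Is Near-Optimal for Join Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to sketch database tables, one at a time and without knowing the query, so that the sketches estimate the size of any join among them, or any sum of products over that join. The error is $\epsilon$ times the weighted AGM bound $\prod_i\|f_i\|_{p_i}$. A table of bounded arity keeps $\tilde O(\epsilon^{-\max(2,p_i)})$ rows, no matter how large the tables are, how many are joined, or whether the join is cyclic. We prove matching lower bounds, and show that linear sketches need size polynomial in the domain once $p_i>2$. For two vectors, the error is that of the Weighted MinHash sketch of Bessa et al. We then give a second sketch that is optimal in a stronger sense. For every fixed query it matches, up to polylogarithmic factors, every monotone error guarantee that any sketching method can achieve.

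## 1 Introduction

A *join query* has attributes $1,\dots,d$, each with values in $[n]$, and $\ell$ tables. Table $i$ is a function $f_i:[n]^{V_i}\to\mathbb R$ on a non-empty set $V_i$ of at most $k$ attributes. Its *rows* are the points where it is non-zero. The *join aggregate* is
$$Q=\sum_{x\in[n]^d}F(x),\qquad\text{where } F(x)=\prod_{i=1}^{\ell}f_i(x_{V_i}).$$
For $\{0,1\}$-valued tables, $Q$ is the join size. Other special cases are post-join sums, tensor network contractions, and the inner product $\langle\mathbf a,\mathbf b\rangle$. We assume that every attribute occurs in at least two tables, since any other attribute can be summed out in advance.

Computing $Q$ is expensive, so we would like to estimate it from small precomputed sketches. Each table is sketched on its own. The tables share only a random seed.

**What was Previously Known?** For inner products, Bessa et al. [BDF+23] showed that weighted sampling improves on linear sketching. With $O(1/\epsilon^2)$ samples, their Weighted MinHash sketch has error $\epsilon\max(\|\mathbf a_{\mathcal I}\|_2\|\mathbf b\|_2,\|\mathbf a\|_2\|\mathbf b_{\mathcal I}\|_2)$, where $\mathcal I$ is the common support. For general joins of real-valued tables, the best worst-case guarantees we know of still come from linear sketches.

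**Fact 1 (Linear Sketching for Joins [HNGN26]).** *For a query with $s$ join conditions, linear sketches of size $O(3^s/\epsilon^2)$ estimate $Q$ to within $\epsilon\prod_i\|f_i\|_2$ with probability $2/3$. For acyclic queries, size $O(s/\epsilon^2)$ suffices.*

The size in Fact 1 grows with the query, and the error can exceed the largest possible answer. The natural scale for the error is given by a generalized Hölder inequality [Fin92, Fri04]. Call finite exponents $p_1,\dots,p_\ell\ge1$ a *cover* if
$$W_v:=\sum_{i:\,v\in V_i}1/p_i\ \ge\ 1\quad\text{for every attribute }v.$$
For any cover, $|Q|\le B:=\prod_i\|f_i\|_{p_i}$. On $\{0,1\}$-valued tables this is the AGM bound [AGM13]. For example, the 4-clique query on six tables of $N$ rows has at most $N^2$ results (take $p_i=3$), while the error in Fact 1 is $\epsilon N^3$.

| Method | Error | Size per table | Assumptions |
|---|---|---|---|
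| Weighted MinHash [BDF+23] | $\epsilon\sqrt\omega\,\lVert\mathbf a\rVert_2\lVert\mathbf b\rVert_2$ | $O(\epsilon^{-2})$ | Two vectors |
| Linear sketch [HNGN26] | $\epsilon\prod_i\lVert f_i\rVert_2$ | $O(s\,\epsilon^{-2})$ | Acyclic query |
| Linear sketch [HNGN26] | $\epsilon\prod_i\lVert f_i\rVert_2$ | $O(3^s\epsilon^{-2})$ | None |
| **Nested Weighted MinHash** | $\epsilon\sqrt\omega\prod_i\lVert f_i\rVert_{p_i}$, any cover | $\tilde O(\epsilon^{-\max(2,p_i)})$ | Bounded arity |

*Table 1: Additive error guarantees for join aggregates. The overlap $\omega\le1$ is defined below. The choice $p_i=2$ is always a cover.*

### 1.1 Our Contributions

For each table containing attribute 1, consider the fraction of $\|f_i\|_{p_i}^{p_i}$ that lies on rows whose value for attribute 1 appears in the join. The *overlap* $\omega$ is the largest of these fractions.

**Theorem 2 (Main Result).** *Fix $k,p\ge1$ and let $\epsilon,\delta\in(0,1/2)$. There is a sketch (Algorithm 1) that, given a table $f_i$ of arity at most $k$ and an exponent $p_i\in[1,p]$, stores*
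$$O\big(\epsilon^{-\max(2,p_i)}\log^{3k}(1/\epsilon)\log(1/\delta)\big)$$
*records of $O(k)$ numbers each. The constant depends only on $k$ and $p$. For any query in which the exponents form a cover, an estimate $\hat Q$ computed from the sketches (Algorithm 2) satisfies, with probability at least $1-\delta$,*
$$|\hat Q-Q|\le\epsilon\sqrt\omega\,\prod_{i=1}^\ell\|f_i\|_{p_i}.$$

The size does not depend on $n$, $d$ or $\ell$. With $p_i=2$ and bounded arity, the theorem replaces the factors $3^s$ and $s$ in Fact 1 by $\mathrm{polylog}(1/\epsilon)$. For two vectors it gives exactly the error bound of [BDF+23]. Larger exponents reduce the error at the price of a larger sketch, and that price cannot be avoided.

**Theorem 3 (Lower Bounds).** *Fix a query, a cover and a table $i$, and let $n$ be sufficiently large. Suppose a method has error at most $\epsilon B$ with probability $2/3$ on every input.*

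1. *Its sketch of $f_i$ has $\Omega(\epsilon^{-p_i})$ bits. It also has $\Omega(\epsilon^{-2})$ bits if $W_v=1$ for some $v\in V_i$.*
2. *If $p_i>2$, $\epsilon$ is a small enough constant, and the sketch of $f_i$ is a real linear map, then it has dimension $\Omega(n^{1-2/p_i})$.*

The condition $W_v=1$ is mild. If it fails for all $v\in V_i$, then $p_i$ can be raised without increasing $B$.

Norm bounds are only one kind of guarantee. Even for inner products there are several incomparable ones, such as the bound of [BDF+23] and the $\ell_1$ bound of [LPT21]. Our last result shows that there is essentially a best guarantee, and that one sketch attains it.

View a table as a trie, with its attributes in increasing order. Write $f'\preceq f$ if the trie of $f'$ embeds in that of $f$. Formally, some injection from the rows of $f'$ to the rows of $f$ preserves the lengths of longest common prefixes and does not decrease absolute values. Let $f_i^{\ltimes}$ be $f_i$ restricted to the rows that take part in the join. For databases, write $\mathcal D'\preceq\mathcal D$ if
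$$f_i'\preceq f_i\ \text{ and }\ (f_i')^{\ltimes}\preceq f_i^{\ltimes}\ \text{ for all } i,\qquad\text{and}\qquad F'\preceq F.$$
A guarantee $\mathcal E(\mathcal D)\in[0,\infty]$ is *monotone* if $\mathcal D'\preceq\mathcal D$ implies $\mathcal E(\mathcal D')\le\mathcal E(\mathcal D)$.

Any non-decreasing function of the sizes, $\ell_p$ norms, tail norms or prefix degrees of the $f_i$, the $f_i^\ltimes$ and $F$ is monotone. This includes the bounds of [BDF+23, LPT21], the bound $\epsilon B$, and the relative error bound $\epsilon\max(\|F\|_1,T)$. Upper bounds promised on the input are expressed by setting $\mathcal E=\infty$ where they fail.

**Theorem 4 (One Sketch for All Monotone Guarantees).** *Consider tables with integer values in $[-n,n]$. There is a sketch (Algorithm 3) that, given only $f_i$ and an integer $m_i\ge1$, stores $O(m_i\log^{2k+1}n)$ rows in expectation and has the following property. Fix any query and any monotone $\mathcal E$. Suppose some method, using $m_i$ bits for table $i$, has error at most $\mathcal E(\mathcal D)$ with probability $2/3$ on every $\mathcal D$. Then Algorithm 4 has error at most $\mathrm{polylog}(n)\cdot\mathcal E(\mathcal D)$ with probability $2/3$ on every $\mathcal D$.*

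The competing method may be non-linear and designed for the query and for $\mathcal E$. Algorithms 3 and 4 never see $\mathcal E$. Unlike in Theorem 2, the polylogarithmic factor in the error depends on the query. Monotonicity also refers to a fixed attribute order, so it does not cover guarantees that use degree bounds in both directions.

### 1.2 Motivating Application: Dataset Search

Dataset search uses sketches to estimate statistics of tables that have not been joined [BDF+23]. Inner product sketches handle two tables with a common key, but useful data is often several joins away. A table of sales by store may reach a table of income by county only through tables that map stores to addresses and addresses to counties.

A repository cannot anticipate which such queries will be asked. By Theorem 2 it does not have to. It can sketch each table once for each ordered list of join attributes and each exponent of interest, and reuse the sketches in queries of any length.

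### 1.3 Paper Roadmap

Section 2 discusses related work. Section 3 describes a sampler with access to all tables. Section 4 shows how to run it from independent sketches, which gives Theorem 2. Section 5 presents the sketch of Theorem 4. The remaining proofs are in Appendix A.

## 2 Related Work

**Inner Products.** The bound of [BDF+23] is also attained by threshold and priority sampling [DFM+24], and it is optimal for binary vectors [PSW14]. Andoni, Błasiok and Filtser [ABF23] found the exponent $\max(2,p)$ for sending one $\ell_p$ vector to a party who holds the dual vector in full. We show that the same exponent governs every join, even when all tables are compressed.

**Joins from Synopses.** Linear sketches for joins go back to [AGMS99, DGGR02]. Sampling rows by hashing their join attributes is studied in [VMZC15, CY17], and lower bounds for join estimation appear in [AGMS99, LW20]. Kallaugher, Kapralov and Price [KKP18] determine the sketching complexity of subgraph counting in graphs of bounded degree. They bound degrees in both directions, so their result is incomparable with Theorem 4.

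**Joins with Data Access.** With indexes on all tables, one can sample from a join in time governed by the AGM bound [DLT23, KHFH23]. The walk in Section 3 follows the idea of those samplers. Our contribution is to run such a walk after almost all of the data has been discarded.

**Tools.** We use the exponential form of Weighted MinHash [MJ18]. Step 1 in the proof of Lemma 2 is a version of the Poisson matching lemma [LA21]. Section 5 uses partitions into uniform parts in the spirit of [ANS+07], level sets as in [IW05], and minimum hash values to estimate set sizes [BHR+07]. Lemma 3 is a reconstruction argument in the style of [DN03]. The Gaussian instance for linear sketches is standard [ANPW13].

## 3 Warmup: Sampling with Full Access

**Notation.** Assume that no table is zero, and let $J$ be the support of $F$. Put $w_i=1/p_i$, and let $\mu_i=|f_i|^{p_i}/\|f_i\|_{p_i}^{p_i}$, a distribution on the rows of table $i$. A prefix $y=(x_1,\dots,x_{v-1})$ is *live* if every table has a row that agrees with it. For live $y$ and $v\in V_i$, let $\mu_i(a\mid y)$ be the probability that a row drawn from $\mu_i$ has value $a$ at $v$, given that it agrees with $y$. Define
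$$u(a\mid y)=\sum_{i:\,v\in V_i}\frac{w_i}{W_v}\,\mu_i(a\mid y),\qquad \gamma(a\mid y)=\prod_{i:\,v\in V_i}\mu_i(a\mid y)^{w_i}.$$
The prefix $(y,a)$ is live exactly when $\gamma(a\mid y)>0$. As in [BDF+23], hash functions are fully random.

**A random walk.** For $v=1,\dots,d$, choose a *leader* among the tables containing $v$, taking $i$ with probability $w_i/W_v$. Draw $x_v$ from the leader's distribution $\mu_i(\cdot\mid x_{<v})$. The walk fails if the prefix stops being live. Its output $X$ equals a given $x\in J$ with probability $q(x)=\prod_v u(x_v\mid x_{<v})$. Considering only the first step shows that $q(J)\le\omega$.

Along the walk, define
$$\rho_{i,v}=\frac{\mu_i(x_v\mid x_{<v})}{u(x_v\mid x_{<v})},\qquad\theta_v=\frac{\gamma(x_v\mid x_{<v})}{u(x_v\mid x_{<v})},\qquad\theta=\prod_v\theta_v,$$
with $\theta=0$ if the walk fails. By the chain rule, $\prod_v\gamma(x_v\mid x_{<v})=\prod_i\mu_i(x_{V_i})^{w_i}$. Hence
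$$q(x)\,\theta(x)=|F(x)|/B\qquad\text{for all }x\in J.\tag{1}$$

**Lemma 1.** *Let $\psi(\rho)=\rho e^{1-\rho}$. Then $\psi(\rho)\le e^{-(\sqrt\rho-1)^2}\le1$, and*
$$\theta_v=u(x_v\mid x_{<v})^{W_v-1}\prod_{i:\,v\in V_i}\psi(\rho_{i,v})^{w_i}\le1.$$

*Proof.* The first claim follows from $\ln\rho\le2(\sqrt\rho-1)$. By definition, $\theta_v=u^{W_v-1}\prod_i\rho_{i,v}^{w_i}$. Since $\sum_iw_i(1-\rho_{i,v})=0$, inserting the factors $e^{w_i(1-\rho_{i,v})}$ does not change the product. ∎

So $B\,\theta\operatorname{sign}F(X)$ is an unbiased estimate of $Q$ with variance at most $\omega B^2$. With access to all tables, $O(1/\epsilon^2)$ walks would give the error of Theorem 2.

## 4 Main Result: Nested Weighted MinHash

A table cannot predict where the walk will go, because other tables lead some of its steps. It can, however, make a short list of candidates. In repetition $j$, the leader will draw $x_v$ by Weighted MinHash, using shared independent values $h_v^j(a)\sim\mathrm{Exp}(1)$. Each table ranks its own values with the same hashes, at every node of its trie.

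> **Algorithm 1: Nested Weighted MinHash Sketch**
>
> *Input:* table $f_i$, exponent $p_i$, budget $m$, shared hashes $h^j_v$.
>
> 1. For each $j\le m$, row $t$ and $v\in V_i$, sort the values $a$ with $\mu_i(a\mid t_{<v})>0$ by increasing $h_v^j(a)/\mu_i(a\mid t_{<v})$. Let the *rank* $r_v^j(t)$ be the position of $t_v$.
> 2. Whenever $j\cdot\prod_{v\in V_i}r_v^j(t)\le m$, store a record $(j,t)$ with $f_i(t)$, its ranks, and the probabilities $\mu_i(t_v\mid t_{<v})$.
> 3. Return the records and $\|f_i\|_{p_i}$.

A record is determined by $j$ and its ranks. So the number of records is at most
$$\sum_{r_1,\dots,r_k\le m}\frac{m}{r_1\cdots r_k}\le m(1+\ln m)^k.\tag{2}$$

**Deriving the Estimator.** Table $i$ should rank the leader's choice at about $1/\rho_{i,v}$ or better. By Lemma 1, the product of its ranks should then be at most about $\theta^{-p_i}$. Thus a join result is hard to recover only if its weight $\theta$ is small. Such results contribute little variance, so we need them only in the first $\theta^2/\epsilon^2$ repetitions. This is why Algorithm 1 trades $j$ against the ranks.

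> **Algorithm 2: Nested Weighted MinHash Estimate**
>
> For $j=1,\dots,\lceil\epsilon^{-2}\rceil$:
>
> 1. For $v=1,\dots,d$, draw a leader. In its sketch, find a record $(j,t)$ that agrees with $x_{<v}$ and has $r_v^j(t)=1$. Set $x_v=t_v$.
> 2. Find the record $(j,x_{V_i})$ in the sketch of every table $i$.
> 3. If any lookup failed, set $Y_j=0$. Otherwise compute $\theta=\theta(x)$ and $R=\lceil\theta^2/\epsilon^2\rceil$, and set
> $$Y_j=\mathbb 1[\theta\ge\epsilon,\ j\le R]\cdot\operatorname{sign}F(x)\cdot\theta/R.$$
>
> Return $\hat Q=B\sum_jY_j$.

The estimator makes $O((d+\ell)/\epsilon^2)$ lookups and never computes a join.

**Controlling the Ranks.** Consider the walk in which each leader takes its value of rank 1. This value is drawn from the leader's conditional distribution, so this is the walk of Section 3. Call step $v$, with leader $i^*$, *late* if the new prefix is live and some table $i$ containing $v$ gives $x_v$ a rank larger than $\Lambda(1+\rho_{i^*,v}/\rho_{i,v})$.

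A union bound over the steps would force $\Lambda$ to grow with the query. We avoid it by showing that a step is likely to be late only when the tables disagree at that step, and that the same disagreement makes $\theta$ shrink.

**Lemma 2.** *For some $\Lambda=O(\log(p/\epsilon))$, $\ \mathbb E\big[\theta\cdot\mathbb 1[\text{some step is late}]\big]\le\epsilon^2$.*

Appendix A.1 proves Lemma 2 and deduces Theorem 2.

## 5 One Sketch for All Monotone Guarantees

We identify a family of hard databases, and then give a sketch whose error on $\mathcal D$ is governed by the hardest one that embeds in $\mathcal D$. Write $b(S)=\prod_{v\in S}b_v$, and define $N(S)$ likewise.

**Boxes.** A *box* consists of a table index $i$ and the following powers of two: magnitudes $c_1,\dots,c_\ell$, side lengths $b_1,\dots,b_d$, and lengths $N_v\ge b_v$ for $v\in V_i$. All lengths are at most $n$. Put $c=c_1\cdots c_\ell$.

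To form a *database of the box*, choose sets $I_v$ of $b_v$ values, with $I_v\subseteq[N_v]$ for $v\in V_i$. Table $i$ has support $\prod_{v\in V_i}[N_v]$ and entries $\pm c_i$. Every other table $i'$ has support $\prod_{v\in V_{i'}}I_v$ and entries $\pm c_{i'}$. Since every attribute occurs in two tables, the join has support $\prod_vI_v$. The *value* of the box is
$$c\cdot b([d])\cdot\min\left\{1,\sqrt{\frac{N(V_i)}{b(V_i)\,m_i}}\right\}.$$

**Lemma 3.** *There is a constant $C_k\ge1$, depending only on $k$, such that the following holds for every box with $N(V_i)\ge C_km_i$. If a method uses $m_i\ge1$ bits for table $i$ and has error at most $\Delta$ with probability $2/3$ on each database of the box, then $\Delta$ is at least the value of the box divided by $4\sqrt{2C_k}$.*

Let $\mathrm{Box}(\mathcal D)$ be the largest value of a box with $N(V_i)\ge C_km_i$ whose databases satisfy $\mathcal D'\preceq\mathcal D$, or $0$ if there is none. By Lemma 3, every achievable monotone guarantee satisfies
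$$\mathcal E(\mathcal D)=\Omega(\mathrm{Box}(\mathcal D)).\tag{3}$$
It remains to achieve error $\mathrm{polylog}(n)\cdot\mathrm{Box}(\mathcal D)$.

**Labeling.** We will split both the tables and the join into tries with nearly uniform branching. Let $S$ be a set of rows, and let $\phi_v$ map non-empty sets of values to powers of two. Going from the last attribute to the first, give each $t\in S$ the label $\beta_v(t)=\phi_v(A_v(t))$, where
$$A_v(t)=\{t'_v:\ t'\in S,\ t'_{<v}=t_{<v},\ \beta_{>v}(t')=\beta_{>v}(t)\}.$$
Let the *class* $S_b$ be the set of rows with label vector $b$.

**Lemma 4.** *If $t,t'\in S$ agree before $v$ and have the same labels after $v$, then all their labels are equal. Consequently, for $t\in S_b$, the children of $t_{<v}$ in the trie of $S_b$ are exactly $A_v(t)$.*

*Proof.* We have $A_v(t)=A_v(t')$, so the labels at $v$ agree. The hypothesis then holds for the preceding attribute, and we repeat. ∎

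For table $i$ and each power of two $c_i$, label the rows with $c_i\le|f_i(t)|<2c_i$ using $\phi_v(A)=2^{\lfloor\log_2|A|\rfloor}$. Call the resulting $O(\log^{k+1}n)$ classes *pieces*. In a piece with labels $(N_v)$, each prefix has at least $N_v$ and fewer than $2N_v$ children at attribute $v$.

In this section, the shared hashes $g_v$ and $h_v^j$ are independent and uniform on $[0,1]$. For a label vector $b$, define
$$U_v^j(b)=\{a:\min(g_v(a),h_v^j(a))\le1/b_v\}.$$

> **Algorithm 3: Stratified Sketch**
>
> *Input:* table $f_i$, parameter $m_i$. Let $M_i=2^kC_km_i$.
>
> For each piece $P$, with labels $(N_v)$:
>
> 1. Store its magnitude, labels and size.
> 2. If $|P|\le M_i$, store all of $P$.
> 3. Otherwise call $P$ *large*. For each vector of powers of two $b_v\le N_v$ ($v\in V_i$) and each $j\le M_i\,b(V_i)/|P|$, store the rows of $P$ in $\prod_{v\in V_i}U_v^j(b)$.

Each pair $(P,b)$ contributes at most $2^kM_i$ rows in expectation. This gives the size bound in Theorem 4.

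**Classifying the Join.** Different parts of the join need different sampling rates, but the estimator cannot see the join. We therefore use labels that can be read exactly from a sample. Let $K$ be a sufficiently large multiple of $d\log n$. For join results, let $\phi_v(A)$ be the largest power of two $b\le n$ such that at least $K$ elements of $A$ have $g_v(a)\le1/b$, or $1$ if there is none.

**Lemma 5.** *Let $S\subseteq[n]^d$ and $S'=S\cap\prod_vU_v^j(b)$, and label $S$ and $S'$ separately by this rule. Then $S'_b=S_b\cap S'$.*

> **Algorithm 4: Stratified Estimate**
>
> For each choice of pieces $P_1,\dots,P_\ell$, let $S$ denote their join.
>
> 1. If no piece is large, add $\sum_{x\in S}F(x)$ to the estimate.
> 2. Otherwise, consider each label vector $b$ in which $b_v$ is at most the label at $v$ of every chosen piece containing $v$. Let $r=\min\lfloor M_i\,b(V_i)/|P_i|\rfloor$, taken over the large pieces. If $r\ge1$, add $\frac1r\sum_{j\le r}Z_j$, where
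> $$Z_j=b([d])\sum_{x\in S_b}F(x)\,\mathbb 1\big[h_v^j(x_v)\le1/b_v\text{ for all }v\big].$$

For $j\le r$, the sketches contain all rows needed to form $S'$. By Lemma 5, the estimator can therefore compute $Z_j$. Appendix A.3 bounds its error.

## A Additional Proofs

### A.1 Nested Weighted MinHash Analysis

*Proof of Lemma 2.* Fix an attribute $v$ and condition on the earlier steps, which produced a live prefix $y$. The hash $h=h_v^j$ is independent of those steps. We drop $v$ and $y$ from the notation, and let $i$ range over the tables containing $v$. Define
$$\kappa=1-\sum_a\gamma(a),\qquad H_i=\|\sqrt{\mu_i}-\sqrt u\|_2,\qquad D=\sum_iw_iH_i^2.$$
Note that $\mathbb E[\theta_v]=1-\kappa$. We will first prove
$$\mathbb E\big[\theta_v\,\mathbb 1[\text{step $v$ is late}]\big]\le\epsilon^2\kappa.\tag{4}$$

**Step 1: The rank has a geometric tail.** Condition on the leader $i^*$ and its choice $a$. Then $T=h(a)/\mu_{i^*}(a)$ is $\mathrm{Exp}(1)$. By memorylessness, given $T$, the variables $h(a')-T\mu_{i^*}(a')$ for $a'\ne a$ are independent and $\mathrm{Exp}(1)$.

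Take a table $i$ with $\mu_i(a)>0$, and let $r_i$ be the rank it gives to $a$. Put
$$\alpha=\frac{\mu_{i^*}(a)}{\mu_i(a)}=\frac{\rho_{i^*}}{\rho_i},\qquad\lambda_{a'}=\big(\alpha\mu_i(a')-\mu_{i^*}(a')\big)^+,\qquad\lambda=\sum_{a'}\lambda_{a'}.$$
A value $a'$ precedes $a$ in table $i$ when $h(a')<T\alpha\mu_i(a')$. This has probability $1-e^{-T\lambda_{a'}}$, which is the probability that a Poisson variable of mean $T\lambda_{a'}$ is non-zero. So $r_i-1$ is stochastically dominated by a Poisson variable of mean $T\lambda$. Averaging over $T$ gives a geometric distribution:
$$\Pr[r_i>z]\le\Big(\frac{\lambda}{1+\lambda}\Big)^{\lfloor z\rfloor}\qquad\text{for } z\ge 1.$$
Let $\Lambda\ge3$ and $z=\Lambda(1+\alpha)$, so that $\lfloor z\rfloor\ge2+(\Lambda-3)(1+\alpha)$. Since $\lambda\le\alpha$ and $(\alpha/(1+\alpha))^{1+\alpha}\le1/e$,
$$\Pr[r_i>\Lambda(1+\alpha)\mid i^*,a]\le e^{3-\Lambda}\min(1,\lambda)^2.\tag{5}$$

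**Step 2: Lateness requires disagreement.** Let $H=\|\sqrt{\mu_i}-\sqrt{\mu_{i^*}}\|_2$. Cauchy–Schwarz gives $\frac12\|\mu_i-\mu_{i^*}\|_1\le H$, so $\lambda\le(\alpha-1)^++H$. Checking $\alpha\le2$ and $\alpha\ge2$ separately shows that $\min(1,(\alpha-1)^+)\le4|1-\alpha^{-1/2}|$. Also, $\mu_{i^*}(a)(1-\alpha^{-1/2})^2=(\sqrt{\mu_{i^*}(a)}-\sqrt{\mu_i(a)})^2$. Summing over the $a$ in both supports,
$$\sum_a\mu_{i^*}(a)\min(1,\lambda)^2\le32H^2+2H^2\le68(H_i^2+H_{i^*}^2).$$
Now average (5) over the leader, take a union bound over $i$, and use $1\le pw_i$:
$$\Pr[\text{late}]\le68\,p\,e^{3-\Lambda}\sum_{i^*,i}\frac{w_{i^*}w_i}{W}(H_i^2+H_{i^*}^2)=\eta D,\qquad\text{where }\eta=136\,p\,e^{3-\Lambda}.$$
Choose $\Lambda=O(\log(p/\epsilon))$ so that $\eta=\epsilon^4/16$.

**Step 3: Disagreement reduces the weight.** We claim that $1-\kappa\le e^{-D/8}$.

*Case 1: $W\le2$.* For $a$ in the support of $u$, let $D(a)=\sum_iw_i(\sqrt{\mu_i(a)/u(a)}-1)^2$. Then $\sum_au(a)D(a)=D$, and $D(a)\le\sum_iw_i(\mu_i(a)/u(a)+1)=2W\le4$. By Lemma 1,
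$$1-\kappa\le\sum_au(a)e^{-D(a)}\le\sum_au(a)\big(1-D(a)/5\big)=1-D/5\le e^{-D/8}.$$

*Case 2: $W>2$.* Let $a_0$ maximize $u$, and put $\xi=1-u(a_0)$. Comparing both distributions to the point mass at $a_0$ gives $H_i^2\le\|\mu_i-u\|_1\le2(1-\mu_i(a_0))+2\xi$. Hence $D\le4W\xi$. By Lemma 1,
$$1-\kappa\le\sum_au(a)^W\le(1-\xi)^{W-1}\le e^{-W\xi/2}\le e^{-D/8}.$$

Since $\theta_v\le1$, the left side of (4) is at most $\min(\eta D,e^{-D/8})$. If $D\le8$, then $\kappa\ge D/16$, and the minimum is at most $16\eta\kappa\le\epsilon^2\kappa$. If $D>8$, then $\kappa\ge1/2$, and the minimum is at most $\sqrt{\eta De^{-D/8}}\le\sqrt{3\eta}\le\epsilon^2\kappa$. This proves (4).

**Step 4: Summing over the steps.** Let $\Theta_v=\theta_1\cdots\theta_v$, with $\Theta_0=1$ and $\Theta_v=0$ once the walk has failed. Then $\theta\le\Theta_v$. Multiplying (4) by $\Theta_{v-1}$ and averaging over the earlier steps gives
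$$\mathbb E\big[\theta\,\mathbb 1[\text{step $v$ is late}]\big]\le\epsilon^2\big(\mathbb E[\Theta_{v-1}]-\mathbb E[\Theta_v]\big).$$
The sum over $v$ telescopes to at most $\epsilon^2$. ∎

**Putting everything together.**

*Proof of Theorem 2.* Let $X_j$ be the walk run on the full tables, with the hashes and leaders of repetition $j$. These walks are independent and identically distributed. Let $Y_j^*$ be the formula in line 3 of Algorithm 2 evaluated at $X_j$, with $Y_j^*=0$ if the walk fails.

*The idealized estimator.* A result $x$ with $\theta(x)\ge\epsilon$ is eligible in exactly $R(x)$ repetitions. By (1),
$$\mathbb E\sum_jY_j^*=\frac1B\sum_{x\in J:\,\theta(x)\ge\epsilon}F(x).$$
Again by (1), this differs from $Q/B$ by at most $\epsilon\,q(J)$. By independence,
$$\operatorname{Var}\sum_jY_j^*\le\sum_{x\in J}q(x)\frac{\theta(x)^2}{R(x)}\le\epsilon^2q(J).$$

*Recovery from the sketches.* If all lookups succeed, then each $x_v$ is the leader's value of rank 1, so $x=X_j$ and $Y_j=Y_j^*$. Otherwise $Y_j=0$. All lookups do succeed if every table stores its row of $X_j$ with index $j$.

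Suppose $Y_j^*\ne0$ and no step is late. Since $\theta\ge\epsilon$, Lemma 1 gives
$$\rho_{i^*,v}\le\rho_{\max}:=\big(1+\sqrt{p\ln(1/\epsilon)}\big)^2.$$
We have $1\le1/\psi(\rho)$ and $1/\rho\le e/\psi(\rho)$. So the rank in table $i$ at attribute $v$ is at most $L/\psi(\rho_{i,v})$, where $L=\Lambda(1+e\rho_{\max})=O(\log^2(1/\epsilon))$. Lemma 1 also gives $\prod_{v\in V_i}\psi(\rho_{i,v})\ge\theta^{p_i}$. Since $j\le R\le2\theta^2/\epsilon^2$ and $\epsilon\le\theta\le1$,
$$j\prod_{v\in V_i}r_v^j\le2L^k\epsilon^{-2}\theta^{2-p_i}\le2L^k\epsilon^{-\max(2,p_i)}.$$
Run Algorithm 1 with the right side as its budget $m$. Then every table stores its row, and $Y_j=Y_j^*$. By (2), the sketch has $O(\epsilon^{-\max(2,p_i)}\log^{3k}(1/\epsilon))$ records.

*The total error.* We have shown that $Y_j\ne Y_j^*$ only if some step is late, and that $Y_j=0$ in that case. By Lemma 2,
$$\mathbb E\sum_j|Y_j-Y_j^*|\le\mathbb E\big[\theta\,\mathbb 1[\text{some step is late}]\big]\le\min(\epsilon^2,q(J))\le\epsilon\sqrt{q(J)}.$$
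Adding the bias, the standard deviation and this term gives $\mathbb E|\hat Q-Q|\le3\epsilon\sqrt\omega B$. Replace $\epsilon$ by $\epsilon/9$. Markov's inequality gives the claimed error with probability $2/3$, and the median of $O(\log(1/\delta))$ independent copies gives it with probability $1-\delta$. ∎

### A.2 Lower Bounds

*Proof of Lemma 3.* For $v\in V_i$, split $[N_v]$ into intervals of length $b_v$. This divides the support of table $i$ into $G=N(V_i)/b(V_i)$ *blocks*. Let $z\ge1$ be the smallest power of two with $Gz\ge C_km_i$. Then $z\le b(V_i)$ and $z\le2C_k\max(1,m_i/G)$. It therefore suffices to prove that $\Delta\ge c\,b([d])/(4\sqrt z)$. Suppose this fails.

Write $z=\prod_{v\in V_i}z_v$, with $z_v$ dividing $b_v$, and split each interval into $z_v$ equal parts. Each block now consists of $z$ *cells*. A vector $\sigma\in\{\pm1\}^{Gz}$ defines table $i$ by giving one sign to each cell.

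A *test* consists of a uniformly random block and uniformly random signs $\tau_v\in\{\pm1\}^{z_v}$ for $v\in V_i$. It defines the other tables as follows. The set $I_v$ is the side of the block if $v\in V_i$, and is $[b_v]$ otherwise. All entries start positive. For each $v\in V_i$, pick one other table containing $v$, and multiply each of its rows by the sign that $\tau_v$ gives to the part containing the row's value at $v$. Then
$$Q=\frac{c\,b([d])}{z}\Big\langle\sigma_{\text{block}},\bigotimes_{v\in V_i}\tau_v\Big\rangle.$$

By Hoeffding's inequality and a greedy choice, there is a code of at least $e^{Gz/8}$ vectors $\sigma$ with pairwise Hamming distance at least $Gz/4$. Two codewords $\sigma,\sigma'$ differ in at least $z/8$ cells on at least $1/8$ of the blocks. On such a block, $Y=\langle(\sigma-\sigma')_{\text{block}},\bigotimes_v\tau_v\rangle$ has $\mathbb E[Y^2]\ge z/2$.

Bonami's lemma [OD14] states that a polynomial $Y$ of degree at most $k$ in independent uniform signs has $\mathbb E[Y^4]\le9^k\,\mathbb E[Y^2]^2$. The Paley–Zygmund inequality then gives $|Y|\ge\sqrt z/2$ with probability at least $9^{-k}/4$. So on at least a $\zeta=9^{-k}/32$ fraction of tests, the values of $Q$ for $\sigma$ and $\sigma'$ differ by more than $2\Delta$.

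Take the median of $O(k)$ copies of the method, so that it fails with probability at most $\zeta/4$. By Markov's inequality and averaging, there is a seed for which at least half of the codewords each fail on less than a $\zeta/2$ fraction of tests. No two of these codewords have the same sketch, since they would then receive the same estimate on every test. Hence $2^{O(km_i)}\ge\frac12e^{C_km_i/8}$. This is false when $C_k$ is a large enough multiple of $k$. ∎

*Proof of Theorem 3.* **Claim 1.** Let the sketch have $m\ge1$ bits. We may assume $m\le\epsilon^{-\max(2,p_i)}$. Let $N$ be the smallest power of two that is at least $C_km$, so $N\le n$ for large $n$. Fix $v\in V_i$, and use boxes in which all magnitudes, and all lengths at attributes other than $v$, equal 1.

- With $N_v=N$ and $b_v=1$, we have $B=N^{1/p_i}$ and the box has value 1. Lemma 3 gives $\epsilon N^{1/p_i}=\Omega(1)$, so $m=\Omega(\epsilon^{-p_i})$.
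- With $N_v=b_v=N$ and $W_v=1$, we have $B=N$ and the box has value $N/\sqrt m$. Lemma 3 gives $m=\Omega(\epsilon^{-2})$.

**Claim 2.** Draw $\mathbf g\sim\mathcal N(0,I_n)$, a uniform index $a\in[n]$ and a uniform sign $\sigma$. Table $i$ holds the vector $\mathbf z=\mathbf g+\sigma n^{1/p_i}\mathbf e_a$ along one attribute $v$, with its other attributes equal to 1. Every other table has one row, of value 1, which has $a$ at attribute $v$ (if the table contains $v$) and 1 elsewhere. Then $Q=\mathbf z[a]$ and $B=\|\mathbf z\|_{p_i}$.

For large $n$, with probability at least $0.95$ we have $|\mathbf g[a]|<n^{1/p_i}/2$ and $B=O(n^{1/p_i})$. So for a small enough constant $\epsilon$, the sign of the estimate equals $\sigma$ with probability at least $0.6$.

Now condition on the seed and on $a$. A linear sketch of dimension $m$ is a function of $\Pi\mathbf z$, for an orthogonal projection $\Pi$ of rank at most $m$ that depends only on the seed. The total variation distance between the laws of $\Pi\mathbf z$ for $\sigma=1$ and $\sigma=-1$ is at most $n^{1/p_i}\|\Pi\mathbf e_a\|_2$. Its average over $a$ is at most $n^{1/p_i}\sqrt{m/n}$. This must be at least $0.2$, which proves the claim. ∎

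### A.3 Stratified Sketch Analysis

*Proof of Lemma 5.* Write $U_v=U_v^j(b)$, and use primes for quantities computed in $S'$. We show by downward induction on $v$ that, for every $x\in S'$,
$$\beta'_{\ge v}(x)=b_{\ge v}\iff\beta_{\ge v}(x)=b_{\ge v}.$$
This is trivial for $v=d+1$. Assume it for $v+1$, and let $x\in S'$ have labels $b_{>v}$ in both labelings. We claim that $A'_v(x)=A_v(x)\cap U_v$. The inclusion $\subseteq$ follows from the induction hypothesis.

For the reverse inclusion, take $a\in A_v(x)\cap U_v$. Some $y\in S$ begins with $(x_{<v},a)$ and has labels $b_{>v}$. We repair $y$ at $v'=v+1,\dots,d$ in turn. The set $A_{v'}(y)$ meets $U_{v'}$: either $b_{v'}=1$ and $U_{v'}=[n]$, or at least $K$ of its elements have $g_{v'}\le1/b_{v'}$. So we can replace $y$ by a row that agrees with it before $v'$, has a value in $U_{v'}$ at $v'$, and, by Lemma 4, has the same labels. At the end, $y\in S'$. The induction hypothesis then gives $a\in A_v'(x)$.

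Whether $\phi_v(A)=b_v$ depends only on the elements of $A$ with $g_v\le1/b_v$, and these all lie in $U_v$. Hence $\beta'_v(x)=b_v$ if and only if $\beta_v(x)=b_v$. ∎

*Proof of Theorem 4.* Constants in this proof may depend on the query.

**The labels are accurate.** Each $x\in J$ belongs to the join of exactly one choice of pieces. Its set $A=A_v(x)$ depends only on $g_{v+1},\dots,g_d$, so it is independent of $g_v$. For a power of two $b\le n$, count the elements of $A$ with $g_v\le1/b$. By Chernoff bounds, except with probability $e^{-K/6}$, the count is at least $K$ if $|A|\ge2Kb$, and is less than $K$ if $|A|<b$. A union bound over $x$, $v$ and $b$ shows that, with probability at least $0.9$,
$$\beta_v(x)\le|A_v(x)|\le4K\beta_v(x)\qquad\text{for all }x\in J\text{ and all }v.\tag{6}$$
(If $2\beta_v(x)>n$, the upper bound is trivial.) Fix hashes $g$ that satisfy (6).

Choices with no large piece are summed exactly, and empty classes contribute no error. So fix pieces $P_1,\dots,P_\ell$, at least one of them large, and a non-empty class $S_b$ of their join. For $x\in S_b$, the set $A_v(x)$ consists of children of a single prefix in any chosen piece containing $v$. If that piece has label $N_v$, then (6) gives $b_v<2N_v$, and hence $b_v\le N_v$. So Algorithm 4 considers $b$.

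**The error for one class.** Let $c_1,\dots,c_\ell$ be the magnitudes of the pieces and $c$ their product. Then $c\le|F|\le2^\ell c$ on $S_b$. Each $Z_j$ has mean $\sum_{x\in S_b}F(x)$, and
$$\mathbb E[Z_j^2]\le(2^\ell c)^2\sum_{x,x'\in S_b}\ \prod_{v:\,x_v=x'_v}b_v.$$
Fix $x$ and sum over $x'$, from the last attribute to the first. By Lemma 4 and (6), attribute $v$ contributes a factor of at most $4Kb_v+b_v\le5Kb_v$. Likewise $|S_b|\le(4K)^d\,b([d])$. So both $\mathbb E[Z_j^2]^{1/2}$ and $\sum_{x\in S_b}|F(x)|$ are $O(K^d\,c\,b([d]))$.

Let $P_i$ be a large piece attaining the minimum that defines $r$, and let $(N_v)$ be its labels. If $r=0$, the class is omitted and $|P_i|>M_ib(V_i)$. Otherwise we average $r\ge M_ib(V_i)/(2|P_i|)$ independent estimates. Since $|P_i|\le2^kN(V_i)$, in both cases the expected absolute error for the class is
$$O(K^d)\cdot c\cdot b([d])\cdot\min\left\{1,\sqrt{\frac{N(V_i)}{b(V_i)\,m_i}}\right\}.\tag{7}$$

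**The class yields a box.** Consider the box with index $i$, magnitudes $c_1,\dots,c_\ell$, sides $b$ and lengths $(N_v)$. As $P_i$ is large, $N(V_i)\ge M_i/2^k=C_km_i$. We check that each database $\mathcal D'$ of this box satisfies $\mathcal D'\preceq\mathcal D$. A product set embeds in any non-empty trie in which every prefix has at least as many children as the corresponding side of the product. Therefore:

- Table $i$ of $\mathcal D'$ embeds in $P_i$.
- The join of $\mathcal D'$ embeds in $S_b$, by Lemma 4 and (6).
- For each table $i'$, including $i$, the projection of $S_b$ onto $V_{i'}$ has at least $b_v$ children at attribute $v$ below every prefix. Indeed, the prefix comes from some $x\in S_b$, and all of $A_v(x)$ extends it. This projection consists of rows of $P_{i'}$ that take part in the join. So $(f'_{i'})^\ltimes\preceq f_{i'}^\ltimes$.
- For $i'\ne i$, we have $f'_{i'}=(f'_{i'})^\ltimes$, so also $f'_{i'}\preceq f_{i'}$.

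None of these embeddings decreases absolute values. Thus (7) is $O(K^d)\cdot\mathrm{Box}(\mathcal D)$.

There are $O(\log^{\ell(k+1)+d}n)$ choices of pieces and labels. Summing (7) over them and applying Markov's inequality shows that, with overall probability at least $2/3$, the error is $O(\log^{\ell(k+1)+2d}n)\cdot\mathrm{Box}(\mathcal D)$. Together with (3), this proves the theorem. ∎
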